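# A note on efficient estimation of multivariate exponential smoothing in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poloni and Sbrana showed that multivariate exponential smoothing can be estimated through scalar aggregates, and that their estimator is consistent and asymptotically normal for a fixed invertible model. We give a closed-form aggregation estimator that keeps these properties and has finite-sample guarantees in every dimension. With $N$ series, $T\ge CN$ observations and sub-Gaussian noise, its normalized squared parameter error and excess forecast error are $O(N^2/T)$. The constants do not depend on the noise covariances, which may even be singular. With Gaussian noise, it attains the exact local minimax constant as soon as $N=o(T(1-\rho))$, where $\rho$ is the spectral radius of the moving average matrix. Without this condition, uniformly consistent estimation in relative operator norm is impossible. We also find the asymptotic covariance of the Poloni–Sbrana estimator, which they left open. It is never smaller than that of the new estimator, and the two agree only when the noise covariances are proportional.

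## 1 Introduction

Exponential smoothing is often applied to many related series at once, such as the sales of all the products of a retailer. The number of series is then not small compared with the sample size, and some combinations of them have almost no trend. Limit theorems for a fixed, strictly invertible model say little about this situation. This note provides an estimator whose accuracy can be proved there.

We work with the structural model
$$y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t \tag{1}$$
in $\mathbb R^N$. The pairs $Y_t=(\epsilon_t,\eta_t)$ are i.i.d. with mean zero. The two noises are uncorrelated, with covariances $\Sigma_\epsilon,\Sigma_\eta\ge0$ such that $\Sigma_\epsilon+\Sigma_\eta>0$. The data are the differences $z_1,\dots,z_T$, whose reduced form is
$$z_t=y_t-y_{t-1}=\eta_t+\epsilon_t-\epsilon_{t-1}=u_t-\Theta u_{t-1},\qquad \mathbb E[u_tu_t^\top]=\Sigma_u. \tag{2}$$
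The eigenvalues of $\Theta$ lie in $[0,1]$. We call the largest one $\rho$ and set $\nu=T(1-\rho)$.

Poloni and Sbrana [14] introduced META (Moment Estimation Through Aggregation). It fits a scalar MA(1) by quasi-maximum likelihood to $w^\top z_t$ for each $w\in\mathcal W=\{e_i\}\cup\{e_i+e_j:i<j\}$, and recovers the autocovariances of $z_t$ by polarization. Their main theorem concerns fixed $N$ and fixed $\Sigma_\epsilon,\Sigma_\eta>0$. It states that the estimates of $\Theta$ and $\Sigma_u$ are consistent, and asymptotically normal if fourth moments are finite.

We let the data choose the aggregates, and replace the scalar likelihood problems by scalar linear regressions:
$$z_t\ \to\ \text{sine coefficients}\ \to\ \text{two sample covariances}\ \to\ \text{two rounds of regressions}\ \to\ \hat\Theta,\hat\Sigma_u .$$
We call the result SETA (Spectral Estimation Through Aggregation). Our main result, Theorem 10, strengthens the theorem of [14] in three ways.

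- It gives a finite-sample bound of order $N^2/T$ on the whole parameter space, with no condition number, invertibility margin or logarithmic factor.
- It gives Gaussian efficiency, with the exact constant, whenever $N=o(\nu)$. The number of parameters may thus far exceed $T$, and $\rho$ may tend to one.
- Under the hypotheses of [14], it gives consistency and asymptotic normality with an explicit covariance.

Section 3 contains the algebra, Section 4 defines the estimator, and Section 5 proves the theorem. Section 6 gives lower bounds. It also shows that META is generally inefficient, so that a change of estimator is necessary.

## 2 Literature review

Harvey [9] showed that univariate methods suffice when $\Sigma_\eta$ is proportional to $\Sigma_\epsilon$. META was later extended to the Hodrick–Prescott model [15], again with a fixed-dimensional limit theorem, and to other moving averages [16]. The authors of [15] observe that its covariance estimates can lose positivity near cointegration. Among recent scalable methods, that of Paulin and Elvira [13] handles general VARMA models. Its guarantee is a near-parametric rate in fixed dimension, over a compact parameter set.

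In fixed dimension, the ingredients of SETA are known.

- Efficiency of reweighted least squares for linear covariance structures is due to Anderson [1]. Dunsmuir [5] gives likelihood theory for a vector signal observed with noise.
- The sine transform is standard for this model; see Gloter and Jacod [8]. Simultaneous diagonalization of two covariance components is used in [15] and [20].
- The closest work is that of Bibinger, Hautsch, Malec and Reiß [2]. They estimate the covariation of a noisily observed martingale efficiently, by applying estimated matrix weights to spectral statistics. They also show that entrywise procedures lose efficiency. Holtz [10] extends the lower bounds.

In growing dimension, Tao, Wang and Zhou [18] obtain optimal rates for sparse volatility matrices under noise. Fan and Johnstone [6] describe the spectra of variance component estimators with nonrandom weights. Johnstone, Wu and Xie [11] estimate the eigenvalue distributions of such components, and Xie and Johnstone [12] study shrinkage.

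To our knowledge, neither a bound that is uniform over model (1) nor efficiency for $N=o(\nu)$ was previously available. The obstacle is that the weights contain about $N^2$ estimated parameters and depend on the data to which they are applied. Lemma 5 overcomes it by controlling all relevant weights at once.

## 3 Closed-form results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. For $\omega\in[0,\pi]$ let $\lambda(\omega)=2-2\cos\omega$. With $\omega_j=j\pi/(T+1)$, put
$$\operatorname{av}g=\frac1\pi\int_0^\pi g(\omega)\,d\omega,\qquad \operatorname{av}_Tg=\frac1T\sum_{j=1}^Tg(\omega_j).$$

A *pencil* is a function
$$H(\omega)=H_\eta+\lambda(\omega)H_\epsilon=\cos^2(\omega/2)H(0)+\sin^2(\omega/2)H(\pi) \tag{3}$$
with real symmetric coefficients. The $N\times N$ pencils form a space of dimension $d=N(N+1)$. An inequality between pencils holds everywhere if it holds at $0$ and $\pi$. The spectral density of $z_t$, multiplied by $2\pi$, is the pencil $S=\Sigma_\eta+\lambda\Sigma_\epsilon$. We call it the spectrum.

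For a pencil $W>0$ define
$$\langle H,D\rangle_W=\tfrac12\operatorname{av}\operatorname{tr}(W^{-1}HW^{-1}D),\qquad |H|_W=\max_\omega\|W^{-1/2}HW^{-1/2}\|.$$
The maximum is attained at $0$ or $\pi$. The norm $\|H\|_W=\langle H,H\rangle_W^{1/2}$ is the Gaussian Fisher information norm per observation. Replacing $\operatorname{av}$ by $\operatorname{av}_T$ defines $\langle\cdot,\cdot\rangle_{W,T}$ and $\|\cdot\|_{W,T}$. All these norms decrease when $W$ increases, and they are invariant under linear changes of the variables $z_t$.

The first result is a form of the factorization in [14, 15].

**Proposition 1.** *Let $W$ be a pencil with $W(0)\ge0$ and $W(\pi)>0$. There are an invertible $P$ and numbers $\theta_a\in(-1,1]$ such that*
$$P^\top WP=\operatorname{diag}(s_1,\dots,s_N),\qquad s_a(\omega)=|1-\theta_ae^{i\omega}|^2. \tag{4}$$
*The numbers $(1-\theta_a)^2/(1+\theta_a)^2$ are the eigenvalues of $W(0)W(\pi)^{-1}$. The reduced parameters of $W$ are $\Theta=P^{-\top}\operatorname{diag}(\theta_a)P^\top$ and $\Sigma_u=(PP^\top)^{-1}$. They depend smoothly on $W>0$.*

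*Proof.* Diagonalize $W(0)$ and $W(\pi)$ by one congruence, define $\theta_a$ from the ratios of the diagonal entries, and rescale the columns of $P$. This gives (4), and hence $W=(I-\Theta e^{i\omega})\Sigma_u(I-\Theta e^{i\omega})^*$. With the principal root $X=(W(0)W(\pi)^{-1})^{1/2}$, we have $\Theta=(I-X)(I+X)^{-1}$ and $\Sigma_u=(I+\Theta)^{-1}W(\pi)(I+\Theta)^{-\top}$. Smoothness follows. ∎

We call $P^\top z_t$ the *canonical coordinates* of $W$, and write $\alpha_a=1-\theta_a$. In these coordinates,
$$\|H\|_W^2=\tfrac12\sum_{a,b}\|H_{ab}\|_{ab}^2,\qquad \|f\|_{ab}^2=\operatorname{av}\frac{f^2}{s_as_b}.$$
The next result inverts the Fisher information explicitly.

**Proposition 2.** *For $|\theta_a|,|\theta_b|<1$, set*
$$k^0_{ab}=\frac{2\alpha_a+2\alpha_b-\alpha_a\alpha_b-\lambda}{s_as_b},\qquad k^\pi_{ab}=\frac{\lambda-\alpha_a\alpha_b}{s_as_b}.$$
*For every scalar pencil $f$ and $\omega_*\in\{0,\pi\}$,*
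$$\operatorname{av}(k^{\omega_*}_{ab}f)=f(\omega_*)\big/\sqrt{s_a(\omega_*)s_b(\omega_*)}. \tag{5}$$
*Moreover, with $v_{ab}=\alpha_a\alpha_b(2\alpha_a+2\alpha_b-\alpha_a\alpha_b)$,*
$$\max_{\|f\|_{ab}=1}f(0)^2=v_{ab},\qquad \max_{\|f\|_{ab}=1}f(\pi)^2\le16. \tag{6}$$

*Proof.* We have $\operatorname{av}(1/s_b)=1/(1-\theta_b^2)$ and $\operatorname{av}(\cos\omega/s_b)=\theta_b/(1-\theta_b^2)$. Therefore
$$\operatorname{av}(k^0_{ab}s_a)=\frac{1-\theta_a}{1-\theta_b},\qquad \operatorname{av}(k^\pi_{ab}s_a)=\frac{1+\theta_a}{1+\theta_b}.$$
This is (5) for $f=s_a$, and the case $f=s_b$ follows by symmetry. These two functions span the scalar pencils if $\theta_a\ne\theta_b$. The case $\theta_a=\theta_b$ follows by continuity.

By (5), evaluation at $0$ is represented by the pencil $\alpha_a\alpha_bs_as_bk^0_{ab}$. The squared norm of this representer equals its value at $0$, which is $v_{ab}$. At $\pi$ the corresponding value is $(2-\alpha_a)(2-\alpha_b)(4-\alpha_a\alpha_b)\le16$. ∎

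## 4 Spectral estimation through aggregation (SETA)

Let $T\ge2$, and define the sine coefficients $\xi_j=\sqrt{2/(T+1)}\sum_{t=1}^Tz_t\sin(t\omega_j)$.

**Lemma 3.** *The $\xi_j$ are uncorrelated, and $\mathbb E[\xi_j\xi_j^\top]=S(\omega_j)$.*

*Proof.* The data have covariance $I\otimes\Sigma_\eta+\operatorname{tridiag}(-1,2,-1)\otimes\Sigma_\epsilon$. The normalized sine vectors are orthonormal eigenvectors of the tridiagonal matrix, with eigenvalues $\lambda(\omega_j)$. ∎

For a pencil $W>0$, let $\Phi(W)$ be the pencil $H$ that minimizes
$$\sum_j\big\|W(\omega_j)^{-1/2}\big(\xi_j\xi_j^\top-H(\omega_j)\big)W(\omega_j)^{-1/2}\big\|_F^2.$$
Take the columns $p_a$ of the matrix $P$ in (4) as aggregation vectors. The problem then splits into $N(N+1)/2$ scalar regressions, of $(p_a^\top\xi_j)(p_b^\top\xi_j)$ on $1$ and $\lambda(\omega_j)$, with weights $1/(s_as_b)(\omega_j)$.

Choose an integer $m\in[1,T]$. Put $\tau=m/T$, and write $H^\tau(\omega)=H(\omega)+\tau^2H(\pi)$. The procedure is as follows.

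1. Let $W_0$ be the pencil with $W_0(0)=\frac1m\sum_{j\le m}\xi_j\xi_j^\top$ and $W_0(\pi)=\frac1T\sum_{j\le T}\xi_j\xi_j^\top$.
2. Compute $W_1=\Phi(W_0)^\tau$.
3. Compute $\hat S=\Phi(W_1)^\tau$.
4. Obtain $\hat\Theta$ and $\hat\Sigma_u$ from $\hat S$ by Proposition 1.

If one of the three pencils is not positive definite, return $\hat S=I$. The cost is $O(N^2T+N^3+NT\log T)$.

Put $E_j=\xi_j\xi_j^\top-S(\omega_j)$ and $\Delta(W)=\Phi(W)-S$. The normal equations say that, for every pencil $H$,
$$\langle\Delta(W),H\rangle_{W,T}=G_W(H):=\frac1{2T}\sum_j\operatorname{tr}\big[(W^{-1}HW^{-1})(\omega_j)E_j\big]. \tag{7}$$

When $\rho<1$, our benchmark is the *oracle* $S^\circ=\Phi(S)$, which uses the unknown optimal weights. With Gaussian noise, $TG_S(H)$ is the score in direction $H$, and its variance is $T\|H\|_{S,T}^2$. So the oracle attains the Cramér–Rao bound exactly, and
$$\mathbb E\,T\|S^\circ-S\|_{S,T}^2=d. \tag{8}$$

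We measure the accuracy of the reduced parameters by
$$\mathcal L=\operatorname{tr}(\Sigma_u^{-1}\Omega-I)+\|\Sigma_u^{-1/2}(\hat\Theta-\Theta)\Sigma_u^{1/2}\|_F^2+\|\Sigma_u^{-1/2}\hat\Sigma_u\Sigma_u^{-1/2}-I\|_F^2.$$
Here $\Omega$ is the covariance of the one-step forecast error $\sum_{k\ge0}\hat\Theta^kz_{t-k}$, when $\hat\Theta$ is held fixed and applied to an independent copy of the process.

## 5 Finite-sample and asymptotic properties

We call the noise *$K$-sub-Gaussian* if, for every $w$,
$$\|w^\top\epsilon_t\|_{\psi_2}\le K\|w^\top\epsilon_t\|_{L^2},\qquad \|w^\top\eta_t\|_{\psi_2}\le K\|w^\top\eta_t\|_{L^2}.$$
The letters $c,C$ denote positive absolute constants, which may depend on $K$ when this condition is assumed. They depend on the model only in statements about a *fixed model*, meaning that $N$ and the law of $Y_t$ are fixed and $\Sigma_\eta>0$. A prime denotes a derivative in $\omega$.

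Set
$$R=S^\tau,\qquad h=\max(1-\rho,\tau),\qquad n=Th=\max(\nu,m),\qquad \widetilde X=R^{-1/2}XR^{-1/2}.$$
Call a pencil $W$ *admissible* if $R/25\le W\le25R$. By Proposition 1, $S\ge\frac14(1-\rho)^2S(\pi)$. Hence $S$ is admissible when $\nu\ge m$, because then
$$S\le R\le(1+4m^2/\nu^2)S. \tag{9}$$

In every case $ch^2R(\pi)\le R(0)\le R(\pi)$. By (3) and Proposition 1, each admissible $W$ and its canonical form therefore satisfy
$$c(\omega+h)^2W(\pi)\le W(\omega)\le CW(\pi), \tag{10}$$
$$ch\le\alpha_a\le2-c,\qquad s_a\asymp(\alpha_a+\omega)^2,\qquad |s_a'|\le Cs_a/(\omega+h). \tag{11}$$
Any pencil $D$ has $D'=\frac12\sin\omega\,(D(\pi)-D(0))$, so (10) gives
$$\|\widetilde{D'}\|\le C|D|_R/(\omega+h). \tag{12}$$

Let $r(\omega)=\#\{j:\omega_j\le\omega\}$, which is at most $T\omega$. Define
$$M(\omega)=\sum_{\omega_j\le\omega}E_j,\qquad \zeta(\omega)=\|\widetilde M(\omega)\|.$$
We use two forms of summation by parts. For a smooth family $F(\omega)$ of linear maps and a smooth function $g$,
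$$\sum_jF(\omega_j)[E_j]=F(\pi)[M(\pi)]-\int_0^\pi F'[M],\qquad \|\operatorname{av}_Tg-\operatorname{av}g\|\le\frac1T\int_0^\pi\|g'\|. \tag{13}$$
The second formula holds because $r(\omega)-T\omega/\pi$ is at most one in modulus and vanishes at both endpoints.

**Lemma 4.** *Let $W$ be admissible, and set $\phi_a(\omega)=1+\sqrt{\alpha_a}/(\alpha_a+\omega)$. If $\alpha_a\le\alpha_b$, every scalar pencil $f$ satisfies*
$$|f|+(\omega+h)|f'|\le C\phi_a\sqrt{s_as_b}\,\|f\|_{ab}. \tag{14}$$
*Moreover, $\big|\|H\|_{W,T}^2-\|H\|_W^2\big|\le C\|H\|_W^2/n$ for every pencil $H$.*

*Proof.* Take $\|f\|_{ab}=1$. By (3) and (6), the left side of (14) is at most
$$C|f(0)|+C(\omega+h)^2|f(\pi)|\le C\sqrt{\alpha_a}\,\alpha_b+C(\omega+h)^2.$$
Now (11) gives (14). It follows that $g=f^2/(s_as_b)$ satisfies $|g'|\le C\phi_a^2/h$. Since $\int_0^\pi\phi_a^2\le C$, the second claim follows by applying (13) to each entry. ∎

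We now collect the randomness in one variable. Let $Z(\omega)=\zeta(\omega)/\sqrt{T(\omega+h)}$, and take the functions $\phi_1,\dots,\phi_N$ belonging to the nonrandom pencil $R$. Define
$$U_0=Z(\pi)+\int_0^\pi\frac{\sqrt h\,Z}{(\omega+h)^{3/2}},\qquad U_a=Z(\pi)+\int_0^\pi\frac{\phi_aZ}{\sqrt{\omega+h}},\qquad U=U_0+\Big(\frac1N\sum_{a=1}^NU_a^2\Big)^{1/2}.$$
Each of $U_0,\dots,U_N$ integrates $Z$ against a nonrandom measure of mass at most $C$. For $U_a$ this uses $\int_0^\infty\sqrt\alpha\,(\alpha+\omega)^{-1}\omega^{-1/2}d\omega=\pi$. Minkowski's inequality thus gives
$$\|U\|_{L^p}\le C\sup_\omega\|Z(\omega)\|_{L^p},\qquad p\ge2. \tag{15}$$

The next lemma holds for every realization of the data, so it applies to estimated weights.

**Lemma 5.** *If $n\ge C$, then for all admissible $W$ and $V$:*

*(i) $|\Delta(W)|_R\le CU/\sqrt n$;*

*(ii) $\|\Delta(W)\|_R\le CU\sqrt{N/T}$;*

*(iii) $\|\Delta(W)-\Delta(V)\|_R\le C|W-V|_R\,U\sqrt{N/T}$.*

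*Proof.* For (i), work in the canonical coordinates of $W$, and let $k=k^{\omega_*}$ with $\omega_*\in\{0,\pi\}$. By (11), $\alpha_a/\sqrt{s_a}$ and $\sqrt{\lambda/s_a}$ are bounded, and $1/\sqrt{s_a}\le C/(\omega+h)$. Hence $k_{ab}\sqrt{s_as_b}$ is a sum of at most four products $f_ag_b$, each with
$$\max_a|f_a|\,\max_b|g_b|\le C/(\omega+h).$$
Entrywise multiplication by $f_ag_b$ is left and right multiplication by diagonal matrices. We also have
$$k_{ab}'=\pm\frac{\lambda'}{s_as_b}-\Big(\frac{s_a'}{s_a}+\frac{s_b'}{s_b}\Big)k_{ab}.$$
Using (11) and admissibility, we obtain, for every symmetric $X$,
$$\|k\circ X\|\le\frac{C\|\widetilde X\|}{\omega+h},\qquad \|k'\circ X\|\le\frac{C\|\widetilde X\|}{(\omega+h)^2}. \tag{16}$$

Write $\Delta=\Delta(W)$. Since $s_as_bk_{ab}$ is a scalar pencil, (7) implies $\operatorname{av}_T(k\circ\Delta)=T^{-1}\sum_jk(\omega_j)\circ E_j$. Thus (5) yields
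$$(W^{-1/2}\Delta W^{-1/2})(\omega_*)=\frac1T\sum_jk(\omega_j)\circ E_j+(\operatorname{av}-\operatorname{av}_T)(k\circ\Delta).$$
By (13) and (16), the first term has norm at most
$$\frac CT\Big(\zeta(\pi)+\int_0^\pi\frac{\zeta}{(\omega+h)^2}\Big)\le \frac{CU_0}{\sqrt n}.$$
By (12), (13) and (16), the second has norm at most $C|\Delta|_R/n$. So $|\Delta|_R\le CU_0/\sqrt n+C|\Delta|_R/n$, and (i) follows.

For (ii), work in the canonical coordinates of $R$, ordered so that $\alpha_1\le\dots\le\alpha_N$. Split a pencil as $H=\sum_aH^{(a)}$, where $H^{(a)}$ keeps the entries $(a,b)$ and $(b,a)$ with $b\ge a$. These pieces are orthogonal for $\langle\cdot,\cdot\rangle_R$. Each piece and its derivative have rank at most two, so their nuclear and Frobenius norms are comparable. By (14),
$$\|\widetilde H\|_*+(\omega+h)\|\widetilde{H'}\|_*\le C\sum_a\phi_a\|H^{(a)}\|_R.$$

Put $F=W^{-1}HW^{-1}$ and $J=\widetilde W^{-1}$. Then
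$$R^{1/2}FR^{1/2}=J\widetilde HJ,\qquad R^{1/2}F'R^{1/2}=J\widetilde{H'}J-J\widetilde{W'}J\widetilde HJ-J\widetilde HJ\widetilde{W'}J. \tag{17}$$
Here $\|J\|\le25$ and $\|\widetilde{W'}\|\le C/(\omega+h)$. We apply (13), the duality between nuclear and operator norms, and the Cauchy–Schwarz inequality:
$$|G_W(H)|\le\frac CT\sum_a\|H^{(a)}\|_R\Big(\zeta(\pi)+\int_0^\pi\frac{\phi_a\zeta}{\omega+h}\Big)\le CU\sqrt{N/T}\,\|H\|_R. \tag{18}$$
By Lemma 4, $\|\cdot\|_{W,T}\asymp\|\cdot\|_R$. Taking $H=\Delta(W)$ in (7) proves (ii).

For (iii), note that replacing $W$ by $V$ changes $J$ by at most $C|W-V|_R$ in norm. By (12), it changes $\widetilde{W'}$ by at most $C|W-V|_R/(\omega+h)$. Taking differences in (17) shows that (18) holds for $G_W-G_V$ with the extra factor $|W-V|_R$. With $D=\Delta(W)-\Delta(V)$, (7) gives
$$\|D\|_{W,T}^2=(G_W-G_V)(D)+\big(\langle\Delta(V),D\rangle_{V,T}-\langle\Delta(V),D\rangle_{W,T}\big).$$
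The last bracket is at most $C|W-V|_R\|\Delta(V)\|_R\|D\|_R$. Now apply (ii). ∎

We next bound $\zeta$. We use the Hanson–Wright inequality [17] in the following form. If $X$ has independent centered entries of $\psi_2$-norm at most $K$, then for $p\ge2$,
$$\|X^\top AX-\mathbb EX^\top AX\|_{L^p}\le CK^2(\sqrt p\|A\|_F+p\|A\|).$$

**Lemma 6.** *Write $r=r(\omega)$. For $K$-sub-Gaussian noise and $p\ge2$,*
$$\|\zeta(\omega)\|_{L^p}\le C\big(\sqrt{r(N+p)}+N+p\big).$$
*For a fixed model, $\mathbb E\zeta(\omega)\le Cr$, and $\mathbb E\zeta(\omega)=o(r)$ as $r\to\infty$, uniformly in $T$ and $\omega$. If its fourth moments are finite, then $\mathbb E\zeta(\omega)^2\le Cr$.*

*Proof.* Assume $r\ge1$. Fix a unit vector $v$ and let $w=R(\omega)^{-1/2}v$. Let $X$ list the variables $w^\top\eta_t$ for $1\le t\le T$ and $w^\top\epsilon_t$ for $0\le t\le T$. Divide each by its standard deviation, omitting those of variance zero. The entries of $X$ are uncorrelated, and $(w^\top\xi_j)_{j\le r}=BX$ for a nonrandom matrix $B$.

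By Lemma 3, $BB^\top=\operatorname{diag}(w^\top S(\omega_j)w)\le I_r$. So, with $A=B^\top B$,
$$w^\top M(\omega)w=X^\top AX-\mathbb EX^\top AX,\qquad \|A\|\le1,\qquad \|A\|_F^2\le\operatorname{tr}A\le r.$$

This centered form has $L^p$ norm at most $C(\sqrt{rp}+p)$. To see this, split it into three parts.

- Hanson–Wright applies to the $\eta\eta$ and $\epsilon\epsilon$ blocks.
- Bernstein's inequality applies to the equal-time $\eta\epsilon$ terms, which are independent, centered and subexponential.
- The remaining $\eta\epsilon$ terms sum to four times the average, over all sets $I$ of times, of their restriction to $\eta$-times in $I$ and $\epsilon$-times outside $I$. Hanson–Wright applies to each restriction.

The norm $\zeta$ is at most twice the maximum of $|w^\top Mw|$ over $v$ in a $1/4$-net of size at most $9^N$ [19, Section 4.4]. Bounding this maximum in $L^{p+N}$ costs a factor of at most $9$. This proves the first claim.

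For a fixed model, $\zeta\le C\max_{w\in\mathcal W}|w^\top Mw|$. For these fixed vectors the same representation holds, with $\|A\|\le C$ and $\operatorname{tr}A\le Cr$. Hence $\mathbb E\zeta\le Cr$. With fourth moments, independence over time gives $\operatorname{Var}(X^\top AX)\le C\|A\|_F^2\le Cr$.

With only second moments, truncate and recenter to write $X=X_1+X_2$. Here $X_1$ has bounded entries, and those of $X_2$ have variance at most $\varepsilon\le1$. Then $\mathbb EX_2^\top AX_2\le C\varepsilon r$. Cauchy–Schwarz and the variance bound for $X_1$ give $\mathbb E\zeta\le C_\varepsilon\sqrt r+C\sqrt\varepsilon\,r$. Since $\varepsilon$ is arbitrary, this is $o(r)$. ∎

We can now follow the steps of the procedure.

**Lemma 7.** *Let $m\ge C$, and let $c_0$ be a small absolute constant. On the event*
$$\mathcal E=\{\zeta(\omega_m)\le m/100,\ \ \zeta(\pi)\le T/100,\ \ U\le c_0\sqrt n\},$$
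*the pencils $W_0,W_1,\hat S$ are admissible, and*
$$|\hat S-R|_R\le CU/\sqrt n\le\tfrac12,\qquad \|\hat S-R\|_R\le CU\sqrt{N/T}.$$
*If also $\nu\ge m$, then on $\mathcal E$*
$$\sqrt T\|\hat S-S^\circ\|_S\le C\sqrt{N/\nu}\,\big(U^2+m^2/\nu\big). \tag{19}$$

*Proof.* We have $R(0)=(1+\tau^2)\Sigma_\eta+4\tau^2\Sigma_\epsilon$. The mean of $\lambda(\omega_j)$ over $j\le m$ is at least $\tau^2/3$, and $\lambda(\omega_m)\le\pi^2\tau^2$. Thus
$$R(0)/12\le\mathbb EW_0(0)\le3R(0),\qquad R(\omega_m)\le4R(0).$$
Also, $\mathbb EW_0(\pi)=\Sigma_\eta+2\Sigma_\epsilon$ lies between $R(\pi)/4$ and $R(\pi)$. The deviations from these two means are $M(\omega_m)/m$ and $M(\pi)/T$. On $\mathcal E$ they lie between $\pm R(0)/25$ and $\pm R(\pi)/100$, respectively. So $W_0$ is admissible.

For a constant pencil $X$, (10) gives
$$\|X\|_R\le Ch^{-3/2}\|\widetilde X(\pi)\|_F. \tag{20}$$
For any pencil $D$, (6) gives $\|\widetilde D(\pi)\|_F\le C\|D\|_R$. As $\tau\le h\le1$, it follows that $\|D^\tau\|_R\le C\|D\|_R$. Moreover $|D^\tau|_R\le3|D|_R$, because $\tau^2R(\pi)\le2R$.

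Now $W_1-R=\Delta(W_0)^\tau$, so Lemma 5 gives $|W_1-R|_R\le CU/\sqrt n\le1/2$. Thus $W_1$ is admissible. Applying Lemma 5 to $\hat S-R=\Delta(W_1)^\tau$ proves the first two bounds.

If $\nu\ge m$, then $n=\nu$, and (9) gives $|W_1-S|_R\le C(U/\sqrt\nu+m^2/\nu^2)$. Write
$$\hat S-S^\circ=\Delta(W_1)-\Delta(S)+\tau^2\Phi(W_1)(\pi).$$
Since $|\Phi(W_1)|_R\le2$, Lemma 5(iii) and (20) bound the left side of (19) by
$$C\sqrt N\,U\big(U/\sqrt\nu+m^2/\nu^2\big)+C\sqrt N\,m^2\nu^{-3/2}.$$
The inequality $U\le c_0\sqrt\nu$ completes the proof. ∎

The passage from spectra to reduced parameters requires no invertibility margin.

**Lemma 8.** *If $|\hat S-R|_R\le1/2$, then $\mathcal L\le C(\|\hat S-R\|_R^2+N\tau)$.*

*Proof.* Let $\mathcal D(A,B)=\operatorname{tr}(B^{-1}A)-N-\log\det(B^{-1}A)$. When $cA\le B\le CA$, this is comparable to $\|A^{-1/2}BA^{-1/2}-I\|_F^2$.

Proposition 1 and the identity $\operatorname{av}\log|1-\theta e^{i\omega}|^2=0$, valid for $|\theta|\le1$, give
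$$\operatorname{av}\mathcal D(S,\hat S)=\operatorname{tr}\big(\hat\Sigma_u^{-1}(\Omega-\Sigma_u)\big)+\mathcal D(\Sigma_u,\hat\Sigma_u).$$
The forecast error equals $u_t+\sum_{k\ge0}\hat\Theta^k(\hat\Theta-\Theta)u_{t-1-k}$, so
$$\Omega-\Sigma_u\ge(\hat\Theta-\Theta)\Sigma_u(\hat\Theta-\Theta)^\top.$$
By (4) and (11), the matrices $\Sigma_u$, $S(\pi)$, $\hat S(\pi)$ and $\hat\Sigma_u$ are comparable up to absolute factors. Hence $\mathcal L\le C\operatorname{av}\mathcal D(S,\hat S)$.

On the other hand, $S\le R\le(1+\pi^2\tau^2/\omega^2)S$ by (3). Therefore
$$\mathcal D(S,\hat S)\le\mathcal D(R,\hat S)+N\log(1+\pi^2\tau^2/\omega^2).$$
The average of the right side is at most $C(\|\hat S-R\|_R^2+N\tau)$. ∎

The last ingredient is a central limit theorem. Write a linear functional of pencils as $\ell(H)=\operatorname{tr}(AH_\eta)+\operatorname{tr}(BH_\epsilon)$, with $A,B$ symmetric. Define $H_\ell$ by $\ell=\langle H_\ell,\cdot\rangle_S$; Proposition 2 gives it explicitly. Put
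$$q_\ell(Y_t)=\eta_t^\top A\eta_t+\epsilon_t^\top B\epsilon_t+\eta_t^\top B\epsilon_t,\qquad \kappa_\ell=\operatorname{Var}q_\ell(Y_t)-\operatorname{Var}q_\ell(Y^G),$$
where $Y^G$ is centered Gaussian with the covariance of $Y_t$.

**Lemma 9.** *Consider a fixed model with finite fourth moments. Let $L(\omega)=\sum_kL_ke^{ik\omega}$ have real, geometrically decaying coefficients $L_k=L_{-k}=L_k^\top$, and let $\ell(H)=\operatorname{av}\operatorname{tr}(LH)$. Then*
$$Q_T(L):=\frac1{\sqrt T}\sum_{s,t=1}^T\big(z_s^\top L_{s-t}z_t-\mathbb Ez_s^\top L_{s-t}z_t\big)\ \Rightarrow\ \mathcal N\big(0,\,2\operatorname{av}\operatorname{tr}(LSLS)+\kappa_\ell\big).$$
*Moreover, $Q_T(L)-T^{-1/2}\sum_j\operatorname{tr}(L(\omega_j)E_j)\to0$ in $L^2$.*

*Proof.* We have
$$\frac2{T+1}\sum_jL(\omega_j)\sin(s\omega_j)\sin(t\omega_j)=\sum_{k\in\mathbb Z}\big(L_{s-t+2k(T+1)}-L_{s+t+2k(T+1)}\big).$$
So the coefficients of the two quadratic forms differ by an array whose sum of norms is bounded in $T$. This proves the last claim.

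Substitute (2) into $Q_T(L)$. Up to an error of the same kind, we obtain the centered version of $T^{-1/2}\sum_{s,t}Y_s^\top\Lambda_{s-t}Y_t$, with geometrically decaying $\Lambda_k$. The terms with $|s-t|\le j$ obey the central limit theorem for $j$-dependent sequences. The rest has variance at most $C\sum_{|k|>j}\|\Lambda_k\|_F^2$. Thus $Q_T(L)$ is asymptotically normal with variance $\lim\operatorname{Var}Q_T(L)$ [3, Theorem 6.4.2 and Proposition 6.3.9].

For Gaussian noise the $\xi_j$ are independent, so this limit is $2\operatorname{av}\operatorname{tr}(LSLS)$. In general, the terms with $s\neq t$ are uncorrelated with those with $s=t$, and their variance depends only on second moments. Finally, $A=L_0$ and $B=2L_0-2L_1$, and the substitution gives $Y_t^\top\Lambda_0Y_t=q_\ell(Y_t)$. This accounts for $\kappa_\ell$. ∎

The non-Gaussian correction depends on $L$ only through $\ell$. A similar robustness is known for latent variable models [4]. We are ready for the main result.

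**Theorem 10.** *Consider model (1) and the SETA estimator, with $\nu=T(1-\rho)$.*

*For (a) and (b), let the noise be $K$-sub-Gaussian. There are constants $C_0,C$, depending only on $K$, such that if $x\ge2$ and $C_0(N+x)\le m\le T$, the following hold with probability at least $1-3e^{-x}$.*

*(a) Whatever $\Sigma_\epsilon$ and $\Sigma_\eta$ are, and also when $\rho=1$,*
$$\mathcal L\le CNm/T.$$

*(b) If $\nu\ge m$, then*
$$|\hat S-S|_S\le C\sqrt{m/\nu},\qquad \sqrt T\|\hat S-S^\circ\|_S\le C\sqrt{N/\nu}\,\big(N+x+m^2/\nu\big).$$

*In addition, the following limit statements hold.*

*(c) Take any sequence of Gaussian models with $N=o(\nu)$. Let $m\to\infty$, with $m\ge2C_0N$ and $m^4=o(N\nu^3)$. Then $T\|\hat S-S^\circ\|_S^2=o_P(N^2)$, and for every $\beta>0$,*
$$\limsup\ \mathbb E\min\Big\{\frac{T\|\hat S-S\|_S^2}{N(N+1)},\ \beta\Big\}\le1.$$

*(d) For a fixed model with finite second moments, $\hat S$, $\hat\Theta$ and $\hat\Sigma_u$ are consistent if $m\to\infty$ and $m=o(T)$. If also fourth moments are finite and $m=o(T^{3/4})$, they are asymptotically normal, and for every $\ell$,*
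$$\sqrt T\,\ell(\hat S-S)\Rightarrow\mathcal N\big(0,\ \|H_\ell\|_S^2+\kappa_\ell\big).$$

*Proof.* Since $r(\omega)\le T\omega$ and $N+x\le Th$, Lemma 6 and (15) give $\|U\|_{L^x}\le C\sqrt{N+x}$. Apply Markov's inequality with exponent $x$ to $U$, $\zeta(\omega_m)$ and $\zeta(\pi)$. If $C_0$ is large, then with probability at least $1-3e^{-x}$ the event $\mathcal E$ occurs and $U\le C\sqrt{N+x}$. Lemmas 7 and 8 give (a). Lemma 7 and (9) give (b).

In (c) we have $m=o(\nu)$, so (b) eventually applies for each fixed $x$. Its second bound, divided by $N$, is at most
$$C(1+x)\sqrt{N/\nu}+Cm^2/\sqrt{N\nu^3},$$
which tends to zero. This proves the first claim. By (8) and Lemma 4, $\mathbb E\,T\|S^\circ-S\|_S^2=d(1+O(1/\nu))$. The second claim follows from the triangle inequality, since $t\mapsto\min(t^2,\beta)$ is bounded and Lipschitz.

In (d), $h$ is bounded below, so $U/\sqrt n\le CT^{-1}(\zeta(\pi)+\int_0^\pi\zeta)$. By Lemma 6, this quantity and $\zeta(\omega_m)/m$ tend to zero in probability. Hence $\mathbb P(\mathcal E)\to1$, and Lemma 7 and (9) give consistency of $\hat S$.

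With fourth moments, $U=O_P(1)$ by Lemma 6 and (15). Then (19) gives $\sqrt T(\hat S-S^\circ)\to0$ in probability. By (7), $\ell(S^\circ-S)=G_S(H_T)$, where $H_T$ represents $\ell$ for $\langle\cdot,\cdot\rangle_{S,T}$. Lemma 4 shows that $H_T\to H_\ell$, and (18) allows us to replace $H_T$ by $H_\ell$. Lemma 9 with $L=\frac12S^{-1}H_\ell S^{-1}$ gives the stated limit. The claims on $\hat\Theta$ and $\hat\Sigma_u$ follow from Proposition 1, the Cramér–Wold device and the delta method. ∎

With $m=\lceil C_0(N+x)\rceil$, part (a) reads $\mathcal L\le CN(N+x)/T$. In part (c), a suitable $m$ always exists. If $N\to\infty$, one can take $m=\lceil2C_0N\rceil$, which requires no knowledge of $\rho$.

## 6 SETA vs. META and other estimators

We first answer the question on the asymptotic covariance of META raised in [14, Section 7]. Let $s_w=w^\top Sw$. The matrices $ww^\top$, $w\in\mathcal W$, form a basis of the symmetric matrices. So each functional has a unique expression
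$$\ell(H)=\sum_{w\in\mathcal W}\operatorname{av}\big(f_w\,w^\top Hw/s_w^2\big)$$
with scalar pencils $f_w$, which can be read off from (5). Set
$$L_\ell=\sum_{w\in\mathcal W}\frac{f_w}{s_w^2}\,ww^\top,\qquad L_\ell^\circ=\tfrac12S^{-1}H_\ell S^{-1}.$$

**Proposition 11.** *Consider a fixed model with $\Sigma_\epsilon>0$ and finite fourth moments. The META estimate of $\ell(S)$ has asymptotic variance*
$$\|H_\ell\|_S^2+\kappa_\ell+2\operatorname{av}\big\|S^{1/2}(L_\ell-L_\ell^\circ)S^{1/2}\big\|_F^2.$$
*It is therefore never smaller than that of SETA. The two agree for all $\ell$ if and only if $\Sigma_\eta$ is proportional to $\Sigma_\epsilon$.*

*Proof.* We use the first-order expansion of the scalar estimators in [14, Section 5]. Up to $o_P(T^{-1/2})$, each error equals minus the inverse limiting Hessian of the objective times its gradient at the true value.

Parametrize a scalar model by $s=\sigma|1-\psi e^{i\omega}|^2$. Its objective is
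$$\log\sigma+\frac1{T\sigma}\sum_{t=1}^T\Big(\sum_{k=0}^{t-1}\psi^kw^\top z_{t-k}\Big)^2=\operatorname{av}\log s+\frac1T\sum_{i,j}\frac{\psi^{|i-j|}-\psi^{2T+2-i-j}}{\sigma(1-\psi^2)}(w^\top z_i)(w^\top z_j).$$
The first part of the coefficient is a Fourier coefficient of $1/s$. The second part and its parameter derivatives are summable over $i,j$, uniformly in $T$.

At $s_w$, the derivative in direction $f$ is therefore $-T^{-1/2}Q_T(fww^\top/s_w^2)+O_P(1/T)$. The limiting Hessian is $(f,g)\mapsto\operatorname{av}(fg/s_w^2)$. Summing over $w$, the error of META in $\ell(S)$ is $T^{-1/2}Q_T(L_\ell)+o_P(T^{-1/2})$.

Now apply Lemma 9. Both $L_\ell$ and $L_\ell^\circ$ represent $\ell$, and $SL_\ell^\circ S$ is a pencil. Hence $\operatorname{av}\operatorname{tr}((L_\ell-L_\ell^\circ)SL_\ell^\circ S)=0$, and the variance formula follows.

The last term vanishes exactly when $SL_\ell S$ is a pencil. This always holds for proportional covariances. Conversely, take $f_w=s_w$ for one $w$ and zero for the others. Then $Sww^\top S/s_w$ must be a polynomial in $\lambda$, so $Sw$ vanishes at the root of $s_w$. Thus every $e_i$ and every $e_i+e_j$ is an eigenvector of $\Sigma_\epsilon^{-1}\Sigma_\eta$, which must be a multiple of $I$. ∎

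The loss can be arbitrarily large, even for $N=2$. Take independent Gaussian scalar models $x_{1t},x_{2t}$ of the form (2), with unit innovation variances, $\alpha_1=1/2$ and $\alpha_2=\alpha$. Observe $z_t=(x_{1t}+\alpha^{-1/2}x_{2t},\,x_{2t})$, and estimate $(\Sigma_\eta)_{11}=1/4+\alpha$. By (6), the asymptotic variance of SETA is
$$2v_{11}+4v_{12}/\alpha+2v_{22}/\alpha^2\ \longrightarrow\ 23/8\qquad(\alpha\to0).$$
META uses only the first series, whose moving average coefficient satisfies $1-\psi\sim\sqrt\alpha/2$. Its asymptotic variance is $(1/4+\alpha)^2\big(8/(1-\psi)-2\big)\sim\alpha^{-1/2}$.

We now turn to arbitrary estimators. We use the van Trees inequality [7] in the following form. Consider a smooth Gaussian family with parameter $\vartheta$ and information matrix $\mathcal I$. Let $p$ be a compactly supported prior density with $\sqrt p$ Lipschitz. For every estimator $\check\vartheta$ and every set $\mathcal J$ of coordinates,
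$$\mathbb E|\check\vartheta_{\mathcal J}-\vartheta_{\mathcal J}|^2\ge\frac{|\mathcal J|^2}{\sum_{i\in\mathcal J}\mathbb E\,\mathcal I_{ii}+4\int|\nabla\sqrt p|^2}. \tag{21}$$

**Proposition 12.** *Let $\bar S=\bar\Sigma_\eta+\lambda\bar\Sigma_\epsilon$ have $\nu=T(1-\bar\rho)\ge C$, and put $\mathcal B_\delta=\{S:|S-\bar S|_{\bar S}\le\delta\}$. Let the noise be Gaussian, and let $\check S$ be any pencil-valued estimator based on $z_1,\dots,z_T$. For an absolute constant $C_1$, the following hold.*

*(a) If $b\ge1$, $C_1b\sqrt{N/\nu}\le\delta\le1/2$ and $\delta\bar\Sigma_\eta\le\bar\Sigma_\epsilon$, then*
$$\sup_{S\in\mathcal B_\delta}\mathbb E_S\min\Big\{\frac{T\|\check S-S\|_S^2}{N(N+1)},\ Cb^2\Big\}\ge1-C(\delta+b^{-2}).$$

*(b) If $\bar\Theta=\bar\rho I$ with $\bar\rho\ge1/2$, then*
$$\sup_{S\in\mathcal B_{1/2}}\mathbb P_S\Big(|\check S-S|_S\ge c\min\{1,\sqrt{N/\nu}\}\Big)\ge c.$$

*Proof.* Take any $b>0$ and $\delta$ with $C_1b\sqrt{N/\nu}\le\delta\le1/2$ and $\delta\bar\Sigma_\eta\le\bar\Sigma_\epsilon$. Each $S\in\mathcal B_\delta$ satisfies $0<S(0)\le S(\pi)$, so it is the spectrum of a model (1).

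Write $S=\bar S+H_\vartheta$, with $\vartheta\in\mathbb R^d$ and $|\vartheta|^2=T\|H_\vartheta\|_{\bar S}^2$. Choose each basis pencil to be supported on one symmetric pair of entries in the canonical coordinates of $\bar S$. By (6), $|H_\vartheta|_{\bar S}\le C|\vartheta|/\sqrt\nu$.

Let $\varphi$ be the $\mathcal N(0,b^2I)$ density. Under $\varphi$, at each endpoint, the upper triangular entries of $\bar S^{-1/2}H_\vartheta\bar S^{-1/2}$ are independent centered Gaussians. By (6), their variances are at most $Cb^2/\nu$. The usual net bound [19, Section 4.4] gives $\mathbb E|H_\vartheta|_{\bar S}\le Cb\sqrt{N/\nu}$.

Consequently, if $C_1$ is large, the function
$$g(\vartheta)=\max\big\{|H_\vartheta|_{\bar S}/\delta,\ |\vartheta|/(16b\sqrt d)\big\}$$
is $(C/b)$-Lipschitz and has mean at most $1/8$ under $\varphi$. Put $\chi=\min\{1,(2-2g)_+\}$, and take the prior $p\propto\chi^2\varphi$. It is supported on $\{g\le1\}$. Markov's inequality gives $\int\chi^2\varphi\ge3/4$, so
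$$\int|\nabla\sqrt p|^2\le C\int\big(|\nabla\chi|^2+|\vartheta|^2/b^4\big)\varphi\le Cd/b^2.$$
The information form at $S$ is $T\|\cdot\|_{S,T}^2$. Lemma 4, applied to $\bar S$ with $m=1$, shows that $\mathcal I_{ii}\le1+C\delta$ on the support of $p$.

For (a), project $\check\vartheta$ onto the ball of radius $16b\sqrt d$. Its squared error becomes at most $\min\{|\check\vartheta-\vartheta|^2,Cb^2d\}$. Apply (21) to all coordinates, and use $\|\cdot\|_S\ge(1+\delta)^{-1}\|\cdot\|_{\bar S}$.

For (b), note that $\bar\Sigma_\eta\le\bar\Sigma_\epsilon$. Take $b=\min\{1,\sqrt{\nu/N}/(2C_1)\}$ and $\delta=C_1b\sqrt{N/\nu}$. In each pair of entries, choose one basis pencil along the representer of evaluation at $0$. Let $\mathcal J$ index these $d/2$ pencils. By (6),
$$N|H_\vartheta|_{\bar S}^2\ge\|\bar S(0)^{-1/2}H_\vartheta(0)\bar S(0)^{-1/2}\|_F^2\ge c|\vartheta_{\mathcal J}|^2/\nu.$$
So (21) shows that every estimator has mean squared error at least $c\delta^2$ in $|\cdot|_{\bar S}$ under the prior. Apply this to a point of $\mathcal B_\delta$ nearest to $\check S$. Its error is at most $2\min\{\delta,|\check S-S|_{\bar S}\}$. Hence $|\check S-S|_{\bar S}\ge c\delta$ with probability at least $c$. This proves (b), since $|\cdot|_S\asymp|\cdot|_{\bar S}$ on $\mathcal B_{1/2}$. ∎

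Suppose that $N=o(\nu)$ and $\bar\Sigma_\eta\le C\bar\Sigma_\epsilon$. Let $\delta\to0$ slowly in (a), and then let $b\to\infty$. This shows that the constant $1$ in Theorem 10(c) cannot be lowered. The upper bound holds uniformly on $\mathcal B_\delta$, because it holds along every sequence and $1-\rho$ varies there only by a bounded factor. Thus SETA is locally asymptotically minimax.

Part (b) shows that the operator norm rate in Theorem 10(b) is optimal when $m\asymp N$. It also shows that $N=o(\nu)$ is necessary for uniform consistency in that norm.

## 7 Conclusions

Two rounds of scalar regressions on data-chosen aggregates suffice to estimate multivariate exponential smoothing efficiently. For fixed models, the estimator is asymptotically at least as accurate as META under every noise distribution with finite fourth moments. For large systems, a sample size proportional to the number of series is enough for a forecasting guarantee. The relative excess forecast error per series is then of order $N/T$, even under cointegration.

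Some limitations remain. The finite-sample results require sub-Gaussian noise. We have not optimized the constants or studied the choice of $m$ by simulation. The exact risk constant when $N$ is comparable to $T(1-\rho)$ is open, as is the extension to models whose lag-one autocovariance is not symmetric.
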